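# How Many Queries Reveal That a Random Neural Network Has Finite Width?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, in the worst case over networks of bounded depth, how many noisy evaluations are needed to tell a random network of width $r$ from its Gaussian process limit when the inputs may be chosen adaptively. At any fixed depth, with ReLU or smooth activations and in any input dimension, $\Omega(\sqrt r)$ queries are necessary. For an explicit network with two hidden layers, $O(\sqrt r)$ queries made in two rounds suffice. Both depth and adaptivity are essential: if either is removed, the answer becomes $r^{2/3}$. Our main tool is a Gaussian log-Sobolev inequality for adaptively collected data.

## 1 Introduction

A neural network with random weights converges to a Gaussian process (GP) as its width grows (Neal 1996; Lee et al. 2018; Matthews et al. 2018). This limit is used in both directions. GP formulas stand in for intractable posteriors over networks, and finite random feature models stand in for samples of a GP.

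Quantitative versions of the limit come in two kinds. Finite-dimensional bounds require the inputs to be fixed in advance. Functional bounds treat all inputs at once, but deteriorate with the input dimension. This deterioration cannot be avoided: when the dimension exceeds the width, the network is constant along some direction, and the GP is not.

Neither kind suits high-dimensional Bayesian optimization, bandits or active learning. There an algorithm sees a limited number of noisy values, and chooses each input after seeing the previous ones. It can therefore search for the inputs where the approximation is worst. We ask how many queries such an algorithm needs before it can notice that the width $r$ is finite.

The table gives our answer at a constant noise level. Each entry is the order of the smallest number of queries with which some network of the given depth, satisfying our assumptions, can be told from its limit.

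| | fixed inputs | adaptive inputs |
|---|---|---|
| one hidden layer | $r^{2/3}$ | $r^{2/3}$ |
| at most $L$ hidden layers, $L\ge2$ | $r^{2/3}$ | $r^{1/2}$ |

The main result is the bottom right entry. With $T=o(\sqrt r)$ adaptive queries, the transcript of a deep network is close in total variation (TV) to that of the GP, and is nearly independent of the hidden weights (Thm 3). With $T=O(\sqrt r)$, a two-round test succeeds on a network with standard Gaussian weights (Thm 5).

The remaining entries explain where the power of that test comes from. For one hidden layer, the Kullback–Leibler (KL) divergence between the transcripts is $O(T^3/r^2)$ however the queries are chosen, for $T$ almost as large as $r$ (Thm 2). For deep networks, no fixed design of size $o(r^{2/3})$ succeeds (Thm 4). An elementary example attains the exponent $2/3$ (Prop 6).

**Paper Roadmap.** Sec 2 places these results in the literature and Sec 3 defines the model. Sec 4 states the log-Sobolev inequality and the bounds on what an algorithm can detect. Sec 5 gives the matching tests. All proofs are in Appendix A.

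## 2 Related work

For a fixed finite set of inputs, Basteri and Trevisan (2022) obtain the Wasserstein rate $r^{-1/2}$ for deep networks. The rate $1/r$ was obtained by Favaro et al. (2023) for one input, by Trevisan (2023) in Wasserstein distance, and by Celli and Peccati (2025) in TV, under non-degeneracy conditions. Celli (2026) and Giovagnini, Kotitsas and Romito (2026) allow non-Gaussian weights. These results do not allow the inputs to depend on the responses. Our deep bounds have a weaker dependence on $r$ than $1/r$ when $T$ is constant. In exchange, they locate the threshold in $T$ and need no non-degeneracy.

Functional bounds are given by Eldan, Mikulincer and Schramm (2021), Favaro et al. (2023), and Wiederhold, Ayday and Ghoshdastidar (2026). A coupling in the supremum norm would control adaptive algorithms, but it cannot be uniform in the dimension, for the reason given above. Cui, Krzakala and Zdeborová (2023) and Camilli, Tieplova and Barbier (2023) study Bayes-optimal learning of random networks as sample size and width grow together, with independent Gaussian inputs. We know of no earlier dimension-free guarantee for adaptive queries, nor of a separation between adaptive and fixed designs.

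Daskalakis, Dellaportas and Panos (2022) bound the KL divergence between noisy observations of a GP and of a low-rank GP, conditionally on the random features. They then pass to predictive densities by the chain rule. Their inputs do not depend on the responses. We use the same conditioning in Thm 3 and the same chain rule step in Sec 4.3.

For fixed inputs, our Prop 1 is the inequality of Gross (1975). Its proof combines the identity between KL divergence and mismatched filtering error (Weissman 2010) with a martingale argument in the style of Lehec (2013). We also use the cavity method, Lindeberg's replacement method, and an infinitesimal form of the layerwise coupling of Basteri and Trevisan (2022).

## 3 Preliminaries

### 3.1 Random networks and their limits

Let $\mathcal X$ be a compact metric space. The first-layer neurons $h^1_1,\dots,h^1_r$ are i.i.d. continuous random functions with $\sup_x\mathbb E|h^1_1(x)|^p\le B_p<\infty$ for every $p$. The standard example is $\phi_1(\langle w,x\rangle+\zeta)$ on the unit ball of $\mathbb R^d$, with $\phi_1$ Lipschitz and $w,\zeta$ standard Gaussian. Here $B_p$ does not depend on $d$. For $2\le\ell\le L$, set

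$$h^\ell_j=\phi_\ell\Big(\sqrt{b_{\ell-1}}\,\zeta^\ell_j+\frac1{\sqrt r}\sum_{k=1}^rW^\ell_{jk}h^{\ell-1}_k\Big),\qquad f=\sqrt{b_L}\,\zeta+\frac1{\sqrt r}\sum_{k=1}^ra_kh^L_k .$$

All weights and biases in this display are independent standard Gaussians, and $b_\ell\ge0$. We assume that each $\phi_\ell$, $\ell\ge2$, is of one of two types:

- It has bounded continuous derivatives of orders one to four. Examples are tanh, erf, sine, softplus and GELU.
- It is a multiple of ReLU, and $b_{\ell-1}>0$.

Write $(u\otimes v)(x,x')=u(x)v(x')$, and define

$$\hat K_\ell=b_\ell+\frac1r\sum_jh^\ell_j\otimes h^\ell_j,\qquad \Phi_\ell(G)=b_\ell+\mathbb E_{u\sim \mathrm{GP}(G)}\big[\phi_\ell(u)\otimes\phi_\ell(u)\big].$$

Given the first $\ell$ layers, the pre-activations of the next layer are i.i.d. $\mathrm{GP}(\hat K_\ell)$. Let $\Theta$ collect all hidden layers. Given $\Theta$, the output is $\mathrm{GP}(\hat K_L)$. The limit kernel is $K=\Phi_L\circ\dots\circ\Phi_2(\mathbb E\hat K_1)$.

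### 3.2 Noisy queries

Fix $\sigma>0$. A $T$-query algorithm chooses $x_t\in\mathcal X$ from its past observations and receives

$$y_t=f(x_t)+\sigma\xi_t,\qquad t=1,\dots,T,$$

where the $\xi_t$ are independent standard Gaussians. Some noise is necessary, since a ReLU network is locally affine and three exact queries would expose it. Let $P_f$ be the law of the transcript. Let $Q_G$ be its law when $f$ is replaced by a sample of $\mathrm{GP}(G)$. A subscript $X$ denotes restriction to $X=(x_1,\dots,x_T)$.

In upper bounds we may assume that the algorithm is deterministic, by conditioning on its seed. We may also assume that $\mathcal X$ is finite, as long as the constants do not depend on $|\mathcal X|$. To see this, answer each query at the nearest point of a finite net. As the net is refined, the densities of $y$ converge pointwise, hence in TV, and KL divergence is lower semicontinuous.

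Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma$, $L$, the activations, the $b_\ell$ and the $B_p$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

## 4 Approximation guarantees

Both adaptive bounds come from one inequality, which holds for an arbitrary prior. Let $\mathbf 1_x$ be the indicator vector of $x$, and put

$$\beta=\frac1\sigma\sum_{t=1}^T\xi_t\mathbf 1_{x_t}.$$

If $f\sim\mathrm{GP}(G)$, then $\mathbb E[f-G\beta\mid y]=0$. The inequality says that a prior which nearly satisfies this equation produces nearly the same transcript.

**Proposition 1** (Proof in Appendix A). *Let $\mathcal X$ be finite and the algorithm deterministic. Let $f$ be any random function with finite second moments, and let $G$ be positive semidefinite. Put $\|\psi\|_X^2=\psi_X^\top(G_X+\sigma^2I)^{-1}\psi_X$. Then*

$$\mathrm{KL}(P_f\,\|\,Q_G)\le\tfrac12\,\mathbb E\,\big\|\mathbb E[f-G\beta\mid y]\big\|_X^2. \tag{1}$$

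*If $f\sim\mathrm{GP}(G')$, then*

$$\mathrm{KL}(Q_{G'}\,\|\,Q_G)\le\frac1{2\sigma^4}\,\mathbb E\,\big|(G-G')_X\,\xi\big|^2. \tag{2}$$

*In both bounds the expectation refers to the algorithm run on $f$.*

### 4.1 Guarantees for one hidden layer

For shallow models we need only that the output weights are symmetric. They need not be Gaussian.

**Theorem 2** (Proof in Appendix A). *Let $f=r^{-1/2}\sum_{j\le r}g_j$, where the $g_j$ are i.i.d. copies of a continuous random function $g$ with the same law as $-g$. Let $K=\mathbb E[g\otimes g]$. Suppose that $\|g(x)\|_p\le Bp$ for all $x$ and $p\ge1$, and that $\|\sup_x|g(x)|\,\|_4\le B\Lambda$ with $\Lambda\ge1$. If $\delta:=B^2T/(\sigma^2r)\le1$, then every $T$-query algorithm satisfies*

$$\mathrm{KL}(P_f\,\|\,Q_K)\le Cr\delta^3+C\Lambda^2r^2e^{-c/\sqrt\delta},$$

*where $c,C$ are absolute constants.*

In particular, with constants depending on $B/\sigma$,

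$$\mathrm{KL}(P_f\,\|\,Q_K)\le C\,\frac{T^3}{r^2}\qquad\text{whenever } r\ge CT\log^2(2r\Lambda). \tag{3}$$

Random Fourier features have $\Lambda=O(1)$, and ReLU neurons on the unit ball have $\Lambda=O(\sqrt d)$. An independent output bias can be simulated by the algorithm, so adding it to both models preserves the bound.

### 4.2 Guarantees for deep networks

**Theorem 3** (Proof in Appendix A). *For every network of Sec 3.1 and every $T$-query algorithm,*

$$\mathbb E_\Theta\,\mathrm{KL}(Q_K\,\|\,Q_{\hat K_L})\le C\Big(\frac{T^2}r+\frac{T^3}{r^{3/2}}\Big).$$

*Consequently, the joint law of $\Theta$ and the transcript is within $CT/\sqrt r$ in TV of the product of the law of $\Theta$ and $Q_K$. In particular, $\mathrm{TV}(P_f,Q_K)\le CT/\sqrt r$.*

Thus $o(\sqrt r)$ queries are useless even to a tester who is shown all hidden weights after the last query. For fixed inputs, the approximation lasts longer.

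**Theorem 4** (Proof in Appendix A). *For every network of Sec 3.1 and all fixed $x_1,\dots,x_T$,*

$$\mathrm{TV}(P_f,Q_K)\le C\Big(\frac{T^{3/2}}r+\frac T{r^{3/4}}\Big).$$

*The right side tends to zero when $T=o(r^{2/3})$.*

### 4.3 Guarantees for sequential prediction

By the chain rule,

$$\mathrm{KL}(P_f\,\|\,Q_K)=\sum_{t=1}^T\mathbb E\big[\log P_f(y_t\mid \text{past},x_t)-\log Q_K(y_t\mid\text{past},x_t)\big].$$

The right side is the excess logarithmic loss of GP regression over exact Bayesian inference in the finite network. By (3), for one hidden layer this excess is $O((T/r)^2)$ per query, as long as $T$ is below $r$ by a squared logarithmic factor. This holds for any acquisition rule.

At greater depth, Thm 3 transfers any statement about the transcript of a GP algorithm to the network prior, at a cost of $CT/\sqrt r$ in probability.

## 5 Matching tests

### 5.1 Two rounds and two hidden layers

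Let $Z$ be a standard Gaussian and let $\phi(z)=\mathbb E\,\mathrm{sign}(z+Z)=\operatorname{erf}(z/\sqrt2)$. On the unit ball of $\mathbb R^d$, consider

$$f(x)=\frac1{\sqrt r}\sum_{k=1}^ra_k\sin\langle W_k,p(x)\rangle,\qquad p(x)=\frac1{\sqrt r}\big(\phi(\langle w_j,x\rangle)\big)_{j\le r}, \tag{4}$$

with independent standard Gaussian weights. Thms 3 and 4 both apply to this network.

**Theorem 5** (Proof in Appendix A). *For every $\eta>0$ there is $C=C(\eta,\sigma)$ with the following property. For all large $r$ and all $d\ge C\sqrt r$, a two-round test with at most $C\sqrt r$ queries distinguishes (4) from its GP limit. It errs with probability at most $\eta$ under either hypothesis.*

The test is built on the identity

$$\mathbb E\,\phi\big(\tfrac54z+\tfrac34Z\big)=\phi(z), \tag{5}$$

which holds because $1+(3/4)^2=(5/4)^2$. Let $V(z)=\operatorname{Var}\phi(\frac54z+\frac34Z)$, let $\bar V=\mathbb EV(Z/2)$, and let $\lambda=e^{-\bar V/2}$. The test has parameters $n,N,\kappa$.

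1. Query the basis vectors $e_1,\dots,e_n$, and set $x^*=\frac1{2\sqrt n}\sum_{l\le n}\mathrm{sign}(y_l)\,e_l$.
2. Query each point $x'_i=\frac54x^*+\frac34e_{n+i}$, $i\le N$, once, and query $x^*$ a total of $N$ times. These points lie in the unit ball, since $|x'_i|^2=61/64$.
3. Let $S$ be the mean response at the $x'_i$ minus $\lambda$ times the mean response at $x^*$. Answer "network" if $|S|>\kappa/\sqrt N$.

Informally, the GP has a mean value property: its average over the cloud $\{x'_i\}$ is $\lambda f(x^*)$, up to $O(N^{-1/2})$. The network has the same property, but with a factor that differs from $\lambda$ by about $r^{-1/2}$. The first round finds a point where $f$ is of order $\sqrt n$, which amplifies this difference. So $nN\gg r$ suffices.

Thm 5 shows that the threshold in Thm 3 is optimal over our class. It does not determine the exponent for every activation. In particular, we leave open whether adaptivity helps against deep ReLU networks.

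### 5.2 One round and one hidden layer

The following example completes the table and matches the rate in (3).

**Proposition 6** (Proof in Appendix A). *Let $8\le T\le r$, with $T$ a power of two, and let $\mathcal X=\{1,\dots,T\}$. Take $L=1$ and $b_1=0$, and let each neuron be a uniformly random column of a $T\times T$ Hadamard matrix. If every point is queried once, then*

$$\mathrm{KL}(P_f\,\|\,Q_K)\ge c\,T^3/r^2,\qquad \mathrm{TV}(P_f,Q_K)\ge1-Cr^2/T^3 .$$

## References

Basteri, A.; and Trevisan, D. 2022. Quantitative Gaussian approximation of randomly initialized deep neural networks. arXiv:2203.07379.

Camilli, F.; Tieplova, D.; and Barbier, J. 2023. Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635.

Celli, L. 2026. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.

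Celli, L.; and Peccati, G. 2025. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.

Cho, Y.; and Saul, L. 2009. Kernel methods for deep learning. *NIPS*.

Cui, H.; Krzakala, F.; and Zdeborová, L. 2023. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.

Daskalakis, C.; Dellaportas, P.; and Panos, A. 2022. How good are low-rank approximations in Gaussian process regression? *AAAI*. arXiv:2004.01584.

Eldan, R.; Mikulincer, D.; and Schramm, T. 2021. Non-asymptotic approximations of neural networks by Gaussian processes. arXiv:2102.08668.

Favaro, S.; Hanin, B.; Marinucci, D.; Nourdin, I.; and Peccati, G. 2023. Quantitative CLTs in deep neural networks. arXiv:2307.06092.

Giovagnini, F.; Kotitsas, S.; and Romito, M. 2026. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771.

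Gross, L. 1975. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Lee, J.; Bahri, Y.; Novak, R.; Schoenholz, S.; Pennington, J.; and Sohl-Dickstein, J. 2018. Deep neural networks as Gaussian processes. *ICLR*.

Lehec, J. 2013. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Matthews, A.; Rowland, M.; Hron, J.; Turner, R.; and Ghahramani, Z. 2018. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271.

Neal, R. 1996. *Bayesian Learning for Neural Networks*. Springer.

Trevisan, D. 2023. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737.

Weissman, T. 2010. The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inf. Theory* 56.

Wiederhold, L.; Ayday, N.; and Ghoshdastidar, D. 2026. Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166.

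Williams, C. 1997. Computing with infinite networks. *NIPS 9*.

## A Omitted proofs

We use Burkholder's inequality in the following form. For martingale differences $d_t$ in a Euclidean space and $p\ge2$, we have $\|\,|\sum_td_t|\,\|_p^2\le C_p\sum_t\|\,|d_t|\,\|_p^2$, where $C_p$ does not depend on the dimension.

### Proof of Proposition 1

We embed the experiment in the time interval $[0,\tau]$, where $\tau=T/\sigma^2$. Each query is held for time $\sigma^{-2}$, and $x(t)$ denotes the current query. The algorithm observes

$$dY_t=f(x(t))\,dt+d\mathsf B_t,$$

where $\mathsf B$ is a Brownian motion. It takes $y_i$ to be $\sigma^2$ times the increment of $Y$ over the $i$-th interval. This reproduces the original experiment.

Let $\mathcal F_t$ be the filtration of $Y$. Beyond $y$, the path contains only Brownian bridges, which are independent of $(f,\xi)$. Hence

$$\psi:=\mathbb E[f-G\beta\mid y]=\mathbb E[f-G\beta\mid\mathcal F_\tau].$$

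Put $N_t=\int_0^t\mathbf 1_{x(s)}\mathbf 1_{x(s)}^\top ds$ and $q_t=\int_0^t\mathbf 1_{x(s)}dY_s$. The likelihood of $f$ at time $t$, relative to Wiener measure, is $\exp(f^\top q_t-\frac12f^\top N_tf)$. So the posterior mean under $\mathrm{GP}(G)$ is $m_t=(I+GN_t)^{-1}Gq_t$. Let $\hat f_t=\mathbb E[f\mid\mathcal F_t]$ be the true posterior mean.

By Itô's formula, the log-density of $Y$ is $\int\hat f_t(x(t))\,dY_t-\frac12\int\hat f_t(x(t))^2dt$. The same holds for the GP with $m_t$ in place of $\hat f_t$. Subtract the two and take expectations. Since $y$ is a function of $Y$,

$$\mathrm{KL}(P_f\,\|\,Q_G)\le\tfrac12\,\mathbb E\int_0^\tau(\hat f_t-m_t)(x(t))^2\,dt. \tag{6}$$

The process $q_t-N_tf=\int_0^t\mathbf 1_{x(s)}d\mathsf B_s$ is a martingale in the filtration of $(f,\mathsf B)$, with terminal value $\beta$. Therefore

$$(I+GN_t)(\hat f_t-m_t)=\mathbb E[f-G(q_t-N_tf)\mid\mathcal F_t]=\mathbb E[\psi\mid\mathcal F_t].$$

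Both $N_t$ and $x(t)$ are $\mathcal F_t$-measurable. By Jensen's inequality, we may thus replace the integrand of (6) by

$$\big(\mathbf 1_{x(t)}^\top(I+GN_t)^{-1}\psi\big)^2=\frac d{dt}\,\psi^\top N_t(I+GN_t)^{-1}\psi .$$

The equality follows from $d[N(I+GN)^{-1}]=(I+NG)^{-1}\,dN\,(I+GN)^{-1}$.

The integral now equals $\psi^\top N_\tau(I+GN_\tau)^{-1}\psi$. Let $\Pi$ be the matrix of restriction to $X$. Then $N_\tau=\sigma^{-2}\Pi^\top\Pi$, so $N_\tau(I+GN_\tau)^{-1}=\Pi^\top(G_X+\sigma^2I)^{-1}\Pi$. This proves (1).

If $f\sim\mathrm{GP}(G')$, the formula for its posterior mean gives $\mathbb E[f-G'\beta\mid y]=0$. Hence $\psi=\mathbb E[(G'-G)\beta\mid y]$. Now (2) follows from $\|\psi\|_X^2\le\sigma^{-2}|\psi_X|^2$ and Jensen's inequality. $\square$

### Proof of Theorem 2

Apply (1) with $G=K$. By exchangeability, we may replace $f-K\beta$ by $\psi=\sqrt r\,g_1-K\beta$.

Let $\mu$ be the law of $g$, and let $\varepsilon_t=\xi_t+g_1(x_t)/(\sigma\sqrt r)$. For functions $g,g'$, define

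$$M(g)=\frac1{\sigma\sqrt r}\sum_tg(x_t)\varepsilon_t,\qquad v(g,g')=\frac1{\sigma^2r}\sum_tg(x_t)g'(x_t).$$

Write $v(g)=v(g,g)$ and $\chi(g)=1\{v(g)\le1\}$. These functions are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $(y,g_2,\dots,g_r)$. Also,

$$K\beta=\sqrt r\int g\,\big(M(g)-v(g,g_1)\big)\,d\mu(g).$$

By (1) and Jensen's inequality,

$$\mathrm{KL}(P_f\,\|\,Q_K)\le\mathbb E\,\big\|\mathbb E[\psi\chi(g_1)\mid\mathcal G]\big\|_X^2+\mathbb E\big[(1-\chi(g_1))\|\psi\|_X^2\big]. \tag{7}$$

*Removing one neuron.* Let $P_0$ be the experiment with $g_1$ replaced by zero. Under $P_0$, the $\varepsilon_t$ are independent standard Gaussians. Given $g_1=g$, the law on $\mathcal G$ has density $\mathcal L(g)=e^{M(g)-v(g)/2}$ with respect to $P_0$.

So the true law on $\mathcal G$ has density $\mathcal Z=\int\mathcal L\,d\mu$, and the posterior of $g_1$ is $\mathcal L\,d\mu/\mathcal Z$. Since $\int M\,d\mu=0$ and $\int v\,d\mu\le4\delta$, Jensen's inequality gives $\mathcal Z\ge e^{-2}$.

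*The first term of (7).* The odd and even parts of $\chi\mathcal L$ are

$$\mathcal L_o=\chi e^{-v/2}\sinh M,\qquad \mathcal L_e=\chi e^{-v/2}\cosh M.$$

By the symmetry of $\mu$,

$$\mathbb E[\psi\chi(g_1)\mid\mathcal G]=\frac{\sqrt r}{\mathcal Z}\iint g\,\gamma(g,g')\,d\mu(g)\,d\mu(g'),$$

where

$$\gamma(g,g')=(\mathcal L_o-M)(g)+M(g)\big(1-\mathcal L_e(g')\big)+v(g,g')\mathcal L_o(g').$$

If $u=\int g\,\Gamma(g)\,d\mu(g)$, then Cauchy–Schwarz gives $uu^\top\preceq\|\Gamma\|^2_{L^2(\mu)}K$, and hence $\|u\|_X\le\|\Gamma\|_{L^2(\mu)}$. Changing measure to $P_0$ cancels one factor of $\mathcal Z$. The first term of (7) is therefore at most $e^2r\,\mathbb E_0\gamma^2$, where $\mathbb E_0$ refers to $P_0\otimes\mu\otimes\mu$.

Under this law, $g$ and $g'$ are independent of the queries. The inequalities of Minkowski and Burkholder give

$$\|v(g)\|_p\le4p^2\delta,\qquad\|M(g)\|_p\le C_p\sqrt\delta.$$

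Moreover $\mathbb E_0[\chi e^{p|M|}]\le2e^{p^2/2}$, because $\mathbb E_0e^{\pm pM-p^2v/2}=1$.

Put $\omega=(|M|+\sqrt v)(1+\chi e^{|M|})$, so that $\|\omega\|_p\le C_p\sqrt\delta$. We have

$$|\mathcal L_o-M|\le C\omega^3,\qquad|1-\mathcal L_e|\le C\omega^2,\qquad|\mathcal L_o|\le\omega,\qquad|v(g,g')|\le\omega(g)\omega(g').$$

The first three bounds follow from Taylor's formula when $v\le1$, and from $\mathcal L_o=\mathcal L_e=0$ and $\omega\ge1$ when $v>1$. The last is Cauchy–Schwarz. Hence $\mathbb E_0\gamma^2\le C\delta^3$.

*The second term of (7).* We have $|K\beta(x)|\le2B|K^{1/2}\beta|$. By Burkholder's inequality, $\|\,|K^{1/2}\beta|\,\|_4\le CB\sqrt T/\sigma\le C\sqrt r$. Thus $\|\sup_x|\psi(x)|\,\|_4\le CB\Lambda\sqrt r$. Since $\|\psi\|_X^2\le\sigma^{-2}T\sup_x\psi(x)^2$, the second term is at most

$$C\Lambda^2r^2\,\mathbb P(v(g_1)>1)^{1/2}.$$

Consider the first query at which the running sum in $v(g)$ exceeds one. Whether a query is this one is known before its response arrives. The likelihood ratio stopped just before that response has second moment at most $e$ under $P_0$. Therefore

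$$\mathbb P(v(g_1)>1)^2\le e\,(P_0\otimes\mu)(v>1)\le e\inf_{p\ge1}(4p^2\delta)^p\le Ce^{-c/\sqrt\delta}.\qquad\square$$

### Proof of Theorem 3

We first linearize the effect of one layer. Let $\Psi_\ell=\Phi_L\circ\dots\circ\Phi_{\ell+1}$, with $\Psi_L$ the identity. Put $K^{(\ell)}=\Psi_\ell(\hat K_\ell)$ and $K^{(0)}=K$, so that $K^{(L)}=\hat K_L$.

Fix $\ell$, and let $h_1,\dots,h_r$ be the neurons of that layer. Let $\mathbb E_h$ denote expectation over one such neuron $h$, given the lower layers. Set $\bar K=b_\ell+\mathbb E_h[h\otimes h]$. Then $\Psi_\ell(\bar K)=K^{(\ell-1)}$. Define

$$\Upsilon(h)=D\Psi_\ell(\bar K)[h\otimes h],\qquad\Delta_j=\Upsilon(h_j)-\mathbb E_h\Upsilon(h).$$

Given the lower layers, the $\Delta_j$ are i.i.d. and centered.

Call a random matrix *moderate* if its entries can be written as $\langle\alpha(x),\alpha'(x')\rangle$, for random Euclidean vectors with $\mathbb E|\alpha(x)|^p+\mathbb E|\alpha'(x)|^p\le C_p$ for all $x$ and $p$.

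**Lemma 7.**

1. *The matrices $\Upsilon(h_j)$ and $\Delta_j$ are moderate.*
2. *For $1\le m\le r$,*
$$\Psi_\ell\Big(b_\ell+\frac1m\sum_{j\le m}h_j\otimes h_j\Big)=K^{(\ell-1)}+\frac1m\sum_{j\le m}\Delta_j+R_m,$$
*where $\|R_m(x,x')\|_p\le C_pm^{-3/4}$ for all $x,x',p$.*
3. *Fix the lower layers and a bounded function $\theta(h)$. There are random functions $u,v$ with*
$$\mathbb E_h[\theta\Upsilon]=\mathbb E[u\otimes v+v\otimes u],\qquad\mathbb E[u\otimes u]=K^{(\ell-1)},\qquad\mathbb Ev(x)^2\le C\,\mathbb E_h[\theta^2h(x)^2].$$

*Proof of Lemma 7.* The activations have linear growth. By induction, all neurons and all diagonal entries of the kernels that appear have bounded moments of every order.

Consider one map $\Phi$ with activation $\phi$, and let $u\sim\mathrm{GP}(G)$. The entry $\Phi(G)(x,x')$ depends only on the $2\times2$ block of $G$ at $x,x'$. Its derivative is

$$D\Phi(G)[\Delta](x,x')=U(x,x')\Delta(x,x')+U'(x,x')\Delta(x,x)+U'(x',x)\Delta(x',x'), \tag{8}$$

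where $U=\mathbb E[\phi'(u)\otimes\phi'(u)]$. For smooth $\phi$, Gaussian interpolation gives (8) with $U'=\frac12\mathbb E[\phi''(u)\otimes\phi(u)]$.

For ReLU, let $q,q'$ be the variances and $\rho$ the correlation in the block. Cho and Saul (2009) show that

$$\mathbb E[\phi(u(x))\phi(u(x'))]=\frac{\sqrt{qq'}}{2\pi}\Big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)\Big).$$

This gives (8) with

$$U=\frac{\pi-\arccos\rho}{2\pi},\qquad U'=\frac1{4\pi}\sqrt{q'/q}\,\sqrt{1-\rho^2}.$$

Here $q$ and $q'$ are bounded below by the bias variance.

*Part 1.* Moderate matrices are closed under sums and entrywise products, by taking direct sums and tensor products of the vectors. If $\Delta$ is moderate, so is the matrix with entries $\Delta(x,x)$. A positive semidefinite matrix whose diagonal has bounded moments is moderate.

The matrix $U$, and $U'$ in the smooth case, are moderate because they are inner products in $L^2$. For ReLU, $1-\sqrt{1-\rho^2}$ is a power series in $\rho$ with nonnegative coefficients. It is therefore positive semidefinite with unit diagonal, and $U'$ is again moderate. Iterating (8) proves part 1.

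*Part 2.* As a map on $2\times2$ blocks, $\Phi$ is continuously differentiable on its convex domain, including the boundary. Both $\Phi$ and $D\Phi$ have polynomial growth, and

$$|D\Phi(k)-D\Phi(k')|\le C(1+|k|+|k'|)^C|k-k'|^{1/2}.$$

For ReLU, this holds because $\arccos\rho$ and $\sqrt{1-\rho^2}$ are $\frac12$-Hölder. For smooth $\phi$, it follows from a second Gaussian interpolation, which uses four derivatives.

These properties are preserved under composition. So the first-order Taylor remainder of $\Psi_\ell$ is at most $C(1+|k|+|k'|)^C|k-k'|^{3/2}$. The entries of $m^{-1}\sum_{j\le m}h_j\otimes h_j-\mathbb E_h[h\otimes h]$ have $L^p$ norm at most $C_pm^{-1/2}$. Hölder's inequality gives part 2.

*Part 3.* Start with $u=h+\sqrt{b_\ell}\,\zeta$ and $v=\theta h/2$, where $\zeta$ is an independent standard Gaussian. Then $\mathbb E[u\otimes u]=\bar K$ and $\mathbb E[u\otimes v+v\otimes u]=\mathbb E_h[\theta\,h\otimes h]$.

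To pass through a map $\Phi$ with bias variance $b$, replace $(u,v)$ by a centered Gaussian pair with the same second moments. Differentiate

$$\Phi(\operatorname{Cov}(u+sv))=b+\mathbb E[\phi(u+sv)\otimes\phi(u+sv)]$$

at $s=0$. For ReLU this is valid because $u(x)\ne0$ almost surely. It shows that the pair $(\phi(u)+\sqrt b\,\zeta',\ \phi'(u)v)$, with a fresh $\zeta'$, represents the new kernel and the new derivative. Each step multiplies $\mathbb Ev(x)^2$ by at most $\sup|\phi'|^2$. $\square$

We return to the theorem. Apply (2) with $G'=K$ and $G=\hat K_L$, and average over $\Theta$:

$$\mathbb E_\Theta\,\mathrm{KL}(Q_K\,\|\,Q_{\hat K_L})\le\frac1{2\sigma^4}\sum_{t=1}^T\mathbb E\Big(\sum_{s=1}^T(\hat K_L-K)(x_t,x_s)\,\xi_s\Big)^2. \tag{9}$$

In this direction of the divergence, the algorithm runs on the GP. Hence $(X,\xi)$ is independent of $\Theta$.

We have $\hat K_L-K=\sum_\ell(K^{(\ell)}-K^{(\ell-1)})$. By Lemma 7, each difference has the form $r^{-1}\sum_j\Delta_j+R_r$. We bound the two parts separately.

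Given $(X,\xi)$ and the lower layers, the $\Delta_j$ are i.i.d. and centered. Using the factorization of $\Delta_1$, we get

$$\mathbb E\Big(\frac1r\sum_j\sum_s\Delta_j(x_t,x_s)\xi_s\Big)^2=\frac1r\,\mathbb E\Big\langle\alpha(x_t),\sum_s\alpha'(x_s)\xi_s\Big\rangle^2\le\frac{CT}r .$$

For the inequality, use Cauchy–Schwarz. Independence gives $\|\,|\alpha(x_t)|\,\|_4\le C$. Given $\Theta$, the sum over $s$ is a martingale, so its $L^4$ norm is at most $C\sqrt T$.

For the remainder, independence and Minkowski's inequality give

$$\Big\|\sum_sR_r(x_t,x_s)\xi_s\Big\|_2\le CTr^{-3/4}.$$

Summing over $t$ and $\ell$ in (9) proves the first claim.

The left side of (9) is the KL divergence of the product law relative to the joint law. Pinsker's inequality gives the second claim for $T\le\sqrt r$. For larger $T$ it is trivial. $\square$

### Proof of Theorem 4

We may assume $T\le r^{2/3}$. Restrict all functions and kernels to the $T$ queries, treating repeated queries as separate indices.

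Fix a Borel set in $\mathbb R^T$. Let $F(A)$ be its probability under $\mathcal N(0,A)$ if $A\succ0$, and let $F(A)=0$ otherwise. It suffices to bound, for each $\ell$,

$$\big|\mathbb EF(K^{(\ell)}+\sigma^2I)-\mathbb EF(K^{(\ell-1)}+\sigma^2I)\big|.$$

For $A\succ0$, write $\tilde\Delta=A^{-1/2}\Delta A^{-1/2}$. By the heat equation, the $k$-th derivative of the Gaussian density in direction $\Delta$ is the density times $2^{-k}\langle\mathrm{He}_{2k}(A^{-1/2}y),\tilde\Delta^{\otimes k}\rangle$, where $\mathrm{He}_{2k}$ is the Hermite tensor. By Hermite orthogonality, for fixed $A$ and random symmetric $\Delta$,

$$\big|\mathbb E\,D^kF(A)[\Delta,\dots,\Delta]\big|\le C_k\big\|\mathbb E\tilde\Delta^{\otimes k}\big\|_F. \tag{10}$$

*The interpolation.* Put

$$A_m=K^{(\ell-1)}+\sigma^2I+\frac1r\sum_{j\le m}\Delta_j.$$

Let $E_m$ be the event $\frac mr\|R_m\|_F\le\sigma^2/2$, and let $E_0$ be the sure event. By Lemma 7, the variable $\frac mr\|R_m\|_F$ has $L^p$ norm at most $C_pTr^{-3/4}\le C_pr^{-1/12}$. Hence $\mathbb P(E_m^c)\le Cr^{-10}$.

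The left side in part 2 of Lemma 7 is positive semidefinite. So on $E_m$,

$$A_m\succeq(1-m/r)K^{(\ell-1)}+\tfrac12\sigma^2I. \tag{11}$$

On $E_{m-1}\cap E_m$, expand $F(A_m)$ to second order around $A_{m-1}$. By (10) and (11), the remainder is at most $C\|\Delta_m\|_F^3/r^3$. On $E_{m-1}\setminus E_m$, the same remainder is at most $C(1+\|\Delta_m\|_F^2/r^2)$. On $E_{m-1}$, the linear term has conditional mean zero. Since $\|\Delta_m\|_F$ has $L^p$ norm at most $C_pT$, we obtain

$$\big|\mathbb E[F(A_m)-F(A_{m-1})]\big|\le\frac C{r^2}\,\mathbb E\Big[1_{E_{m-1}}\big\|\mathbb E_h[\tilde\Delta_m\otimes\tilde\Delta_m]\big\|_F\Big]+\frac{CT^3}{r^3}+\frac C{r^5}. \tag{12}$$

Here the tilde refers to $A=A_{m-1}$, and $\mathbb E_h$ averages over $h_m$.

*The quadratic term.* Work on $E_{m-1}$, and let $s=1-(m-1)/r$. For $u,v$ as in part 3 of Lemma 7, (11) gives $\mathbb E[A^{-1/2}uu^\top A^{-1/2}]\preceq I/s$. By Cauchy–Schwarz, column by column,

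$$\|A^{-1/2}\mathbb E[uv^\top]\|_F^2\le\mathbb E|v|^2/s.$$

Together with $A\succeq\sigma^2I/2$, this gives

$$\big\|\mathbb E_h[\theta\tilde\Upsilon]\big\|_F^2\le\frac Cs\,\mathbb E_h[\theta^2|h|^2]. \tag{13}$$

Let $h'$ be an independent copy of $h$. For fixed $h'$, take the bounded function

$$\theta(h)=\langle\tilde\Upsilon(h),\tilde\Upsilon(h')\rangle\,1\{|h|\le|h'|\}.$$

Then $\mathbb E_h\theta^2=\langle\mathbb E_h[\theta\tilde\Upsilon],\tilde\Upsilon(h')\rangle$. So (13) implies $\mathbb E_h\theta^2\le Cs^{-1}|h'|^2\|\tilde\Upsilon(h')\|_F^2$.

The covariance operator of $\tilde\Upsilon$ is dominated by its second moment operator. Using this and the symmetry between $h$ and $h'$,

$$\big\|\mathbb E_h[\tilde\Delta_m\otimes\tilde\Delta_m]\big\|_F^2\le\mathbb E_{h,h'}\langle\tilde\Upsilon(h),\tilde\Upsilon(h')\rangle^2\le\frac Cs\,\mathbb E_{h}\big[|h|^2\|\Upsilon(h)\|_F^2\big].$$

The expectation of the right side is at most $CT^3/s$. The first term of (12) is therefore at most $CT^{3/2}/(r^2\sqrt s)$.

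*Summation.* The values of $s^{-1/2}$ sum to at most $2r$, and $T^3/r^2\le T^{3/2}/r$. So (12) yields

$$|\mathbb EF(A_r)-\mathbb EF(A_0)|\le CT^{3/2}/r.$$

Finally, $K^{(\ell)}+\sigma^2I=A_r+R_r$. By (10) with $k=1$, adding $R_r$ changes $\mathbb EF$ by at most $C\,\mathbb E\|R_r\|_F+\mathbb P(E_r^c)\le CTr^{-3/4}$. $\square$

### Proof of Theorem 5

Assume $n\le\sqrt r$, $N\le r$ and $d\ge n+N$. Let $y$ denote the responses of the first round. For a standard Gaussian vector $W$,

$$k(p,p'):=\mathbb E[\sin\langle W,p\rangle\sin\langle W,p'\rangle]=e^{-(|p|^2+|p'|^2)/2}\sinh\langle p,p'\rangle .$$

Hence $K(x,x')=e^{-(J(x,x)+J(x',x'))/2}\sinh J(x,x')$, where the first-layer kernel is (Williams 1997)

$$J(x,x')=\frac2\pi\arcsin\frac{\langle x,x'\rangle}{\sqrt{(1+|x|^2)(1+|x'|^2)}} .$$

*Step 1: the statistic is small under the GP.* Fix the signs that define $x^*$. Let $x\in\{x^*,e_1,\dots,e_n\}$ and $i\ne i'$. By (5),

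$$J(x'_i,x)=J(x^*,x),\qquad J(x'_i,x'_{i'})=J(x^*,x^*),\qquad J(x'_i,x'_i)=J(x^*,x^*)+\bar V.$$

Thus $K(x'_i,x)=\lambda K(x^*,x)$ and $K(x'_i,x'_{i'})=\lambda^2K(x^*,x^*)$. It follows that $N^{-1}\sum_if(x'_i)-\lambda f(x^*)$ is independent of $y$ and has variance at most $1/N$. This holds for every choice of signs, so $\mathbb ES^2\le C/N$.

*Step 2: the first round finds a large value.* Under the GP, the $y_l$ are i.i.d. centered Gaussians. Also $K(x^*,e_l)=k_n\,\mathrm{sign}(y_l)$ with $k_n\ge c/\sqrt n$. The posterior mean of $f(x^*)$ is therefore at least $cn^{-1/2}\sum_l|y_l|$, and its posterior variance is at most one. So an extra query at $x^*$ would return at least $2c_0\sqrt n$ with probability tending to one, for some $c_0=c_0(\sigma)>0$.

Apply Thm 3 to these $n+1$ queries. Under the network, as $n\to\infty$,

$$\mathbb P\big(f(x^*)<c_0\sqrt n\big)\le Cn/\sqrt r+o(1). \tag{14}$$

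*Step 3: decoupling.* Define a law $P'$ as follows. Draw $\Theta=(w,W)$ from the prior and, independently, draw $y$ from the GP. Then draw $a$ from its true conditional law given $(\Theta,y)$, and run the second round. By Thm 3, $P'$ is within $Cn/\sqrt r$ in TV of the true experiment.

Work under $P'$ and condition on $y$, so that $x^*$ is fixed. Put

$$\hat V=\frac1r\sum_jV(\langle w_j,x^*\rangle),\qquad\hat\lambda=e^{-\hat V/2}.$$

The variables $\langle w_j,x^*\rangle$ are i.i.d. $\mathcal N(0,1/4)$. The function $V$ is continuous, positive, and vanishes at infinity, so it is not constant. By the central limit theorem,

$$\sqrt r\,(\hat\lambda-\lambda)\ \text{ converges in law to a nondegenerate Gaussian.} \tag{15}$$

*Step 4: the mean value property of the network.* Let $R=N^{-1}\sum_if(x'_i)-\hat\lambda f(x^*)$. We claim that $\mathbb ER^2\le C/N$ under $P'$.

Write $p_i=p(x'_i)$ and $p^*=p(x^*)$. Let $\mathcal W$ be generated by $y$ and the first $n$ coordinates of all the $w_j$. Given $\mathcal W$, the $p_i$ are i.i.d., and their coordinates are independent and bounded by $r^{-1/2}$.

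Let $p\in\{p^*,p(e_1),\dots,p(e_n)\}$ and $i\neq i'$. By (5), the quantities $|p_i|^2$, $\langle p_i,p\rangle$ and $\langle p_i,p_{i'}\rangle$ have conditional means $|p^*|^2+\hat V$, $\langle p^*,p\rangle$ and $|p^*|^2$. Their conditional variances are at most $1/r$. Since $k$ is a smooth function of these bounded quantities, Taylor's formula gives

$$\begin{aligned}\mathbb E[k(p_i,p)\mid\mathcal W]&=\hat\lambda k(p^*,p)+O(1/r),\\ \operatorname{Var}[k(p_i,p)\mid\mathcal W]&=O(1/r),\\ \mathbb E[k(p_i,p_{i'})\mid\mathcal W]&=\hat\lambda^2k(p^*,p^*)+O(1/r).\end{aligned} \tag{16}$$

Now write $R=r^{-1/2}\langle a,\nu\rangle$, and let $\gamma_l$ be the prior covariance, given $\Theta$, of this linear form with $f(e_l)$. Explicitly,

$$\nu_j=\frac1N\sum_i\sin\langle W_j,p_i\rangle-\hat\lambda\sin\langle W_j,p^*\rangle,\qquad\gamma_l=\frac1r\sum_j\nu_j\sin\langle W_j,p(e_l)\rangle .$$

Expanding the square and using (16) gives $\mathbb E\nu_j^2\le C(1/N+1/r)\le C/N$.

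Given $w$, the variable $\gamma_l$ is an average of $r$ i.i.d. terms with mean $N^{-1}\sum_ik(p_i,p(e_l))-\hat\lambda k(p^*,p(e_l))$. By (16) again,

$$\mathbb E\gamma_l^2\le\frac{\mathbb E\nu_1^2}r+C\Big(\frac1{Nr}+\frac1{r^2}\Big)\le\frac C{Nr}.$$

Given $(\Theta,y)$, Gaussian conditioning shows that $R$ has variance at most $|\nu|^2/r$ and mean $\gamma^\top(\hat K+\sigma^2I)^{-1}y$. Here $\hat K$ is the restriction of $\hat K_2$ to $e_1,\dots,e_n$. The bounds above hold for every $y$, and $\mathbb E|y|^2\le Cn$. Hence

$$\mathbb ER^2\le\frac CN+\frac{Cn^2}{Nr}\le\frac CN .$$

Adding the observation noise, we obtain under $P'$

$$\mathbb E\big(S-(\hat\lambda-\lambda)f(x^*)\big)^2\le C/N. \tag{17}$$

*Step 5: the parameters.* Make the following choices, each depending only on $\eta$ and $\sigma$.

- Choose $\kappa$ so that Chebyshev's inequality at level $\kappa/\sqrt N$ gives probability at most $\eta/5$, both in Step 1 and in (17).
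- Choose $n=\lfloor c_1\sqrt r\rfloor$, with $c_1\le1$ so small that the terms $Cn/\sqrt r$ in Steps 2 and 3 are each at most $\eta/5$.
- By (15), choose $c_2>0$ so that $P'(|\hat\lambda-\lambda|<c_2/\sqrt r)\le\eta/5$ for large $r$.

Under the GP, the test errs with probability at most $\eta/5$. Under the network, with probability at least $1-4\eta/5-o(1)$,

$$|S|\ge c_0c_2\sqrt{n/r}-\kappa/\sqrt N .$$

This exceeds $\kappa/\sqrt N$ once $N>4\kappa^2r/(c_0^2c_2^2n)$. Such an $N$ can be taken of order $\sqrt r$, and the test makes $n+2N$ queries. $\square$

### Proof of Proposition 6

Let $H$ be the Hadamard matrix, let $z=H^\top y/\sqrt T$, and let $S=\sum_i\cos z_i$. Here $K=I$, so under $Q_K$ the $z_i$ are i.i.d. $\mathcal N(0,\sigma^2+1)$.

Let $n_i$ count the neurons equal to column $i$. Given these counts, the $z_i$ under $P_f$ are independent $\mathcal N(0,\sigma^2+Tn_i/r)$. With $s=T/(2r)\le1/2$,

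$$\mathbb E_{P_f}\cos z_i=e^{-\sigma^2/2}\Big(1-\frac{1-e^{-s}}T\Big)^r\ge\exp\Big(-\frac{\sigma^2+1}2+\frac T{12r}-\frac1{4r}\Big).$$

We used $1-e^{-s}\le s-s^2/3$, and $\log(1-t)\ge-t-t^2$ for $0\le t\le1/2$. Since $T\ge8$, the means of $S$ under the two laws differ by some $\Gamma\ge cT^2/r$.

Under $Q_K$, Hoeffding's lemma shows that $S$ is sub-Gaussian with variance proxy $T$. The Donsker–Varadhan formula then gives $\mathrm{KL}(P_f\,\|\,Q_K)\ge\Gamma^2/(2T)$, which is the first claim.

Under $P_f$, the conditional variance of $S$ given the counts is at most $T$. Changing one neuron changes its conditional mean by at most $s$. By the Efron–Stein inequality, $\operatorname{Var}S\le T+rs^2\le2T$. Chebyshev's inequality at the midpoint of the two means gives $\mathrm{TV}(P_f,Q_K)\ge1-12T/\Gamma^2$. $\square$
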